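\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{When Can a Backdoor Trigger Be Found?\\ A Dichotomy for Unknown Data Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A backdoor is dangerous for as long as its trigger stays secret. Defenders therefore try to reverse-engineer triggers from clean samples and model queries, usually without any guarantee. We show that on non-degenerate data one property of the clean distribution governs this problem: whether noise of bounded total size becomes statistically invisible when spread over many directions. If it does, then in every model, all constant triggers of bounded magnitude act, up to a small error, through one subspace whose dimension depends on neither the model nor the input dimension. This subspace and a near-optimal trigger can be found in time polynomial in the input dimension. The auditor does not know the distribution, and the guarantee concerns the unmodified model. The property is necessary for such subspaces to exist. Without it, finding a trigger is NP-hard even with white-box access. It holds for every mixture of densities with bounded log-Hessian. The results cover both discriminative and generative models.
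\end{abstract}

\section{Introduction}\label{sec:intro}

Models are often trained on data, or by parties, that their users cannot inspect. This exposes them to backdoor attacks, after which a model behaves well on ordinary inputs but obeys the attacker when a trigger is present \citep{gu,chen}. A standard response is \emph{trigger inversion} \citep{nc}: search for a small perturbation that sends most clean inputs to the target label, and raise an alarm if one turns up.

\citet{wang} studied constant additive triggers from the attacker's side. They found that the clean data distribution decides how small a successful trigger can be. On degenerate data it can be arbitrarily small. On Gaussian data it needs magnitude of order $\sqrt{\ln n}$ to make the risks polynomially small in the training sample size $n$. A small trigger escapes the human eye, but their theory does not say whether it also escapes an algorithm.

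The obstacle for an algorithm is that the attacker controls the model. The success rate is a non-convex function of the trigger. Randomized smoothing makes it regular, but only by changing the inputs, and a model can notice the added noise and switch its backdoor off. When an inversion method finds nothing, the defender therefore has little assurance that nothing is there. We ask for which clean distributions inversion can be guaranteed against \emph{every} model, from samples and queries alone.

\subsection{Main contributions}

Let $p$ be the input dimension and $s$ the largest trigger magnitude considered. We introduce the \emph{visibility of diffuse noise} (Definition~\ref{def:vis}) and prove the following for non-degenerate data.

$\bullet$ On the theoretical side, Section~\ref{sec:finite} gives finite-sample upper and lower bounds, both in terms of visibility, on how well one subspace captures all triggers of a model. The upper bound is attained by an algorithm using $p^2$ clean samples and $p^3$ label queries. Section~\ref{sec:asymp} derives a structural and a computational dichotomy as $p\to\infty$, and Section~\ref{sec:gen} treats generative models. We know of no earlier inversion guarantee that is polynomial in $p$ for an arbitrary unmodified model on an unknown distribution.

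$\bullet$ For the defender, the theory answers three questions.

(Q1) \textit{What decides whether triggers can be found?}\\
If visibility vanishes, inversion takes polynomial time for every fixed magnitude and accuracy. If it is allowed to stay bounded away from zero, inversion is NP-hard, even for data with a well-conditioned covariance.

(Q2) \textit{In which directions should one look?}\\
In a single computable subspace. For smooth data its optimal dimension is $\exp\{\Theta(s^2)\}$ at fixed accuracy.

(Q3) \textit{Can a trigger of the minimal magnitude $\sqrt{\ln n}$ be hidden?}\\
Let $p$ and $n$ be polynomially related. If the data contain independent Gaussian noise, inversion takes time $n^{O(\ln n)}$. On general non-degenerate data it cannot be done in time $\exp(n^{o(1)})$, under the randomized exponential time hypothesis.

\subsection{Related work}

\textbf{Trigger inversion and detection.} Inversion methods include \citet{nc}, \citet{dong} and \citet{sun}. The last applies gradient descent to a classifier smoothed as in \citet{cohen}. These methods are evaluated empirically. \citet{xiang} certify detection when the trigger survives added Gaussian noise whose scale in each coordinate is comparable to the trigger's whole norm. Their detector does not return a trigger. \citet{hwang} determine the query complexity of recovery for particular finite families of models. \citet{kaneko} reconstructs poisoning-based backdoors from labeled observations of the trigger, which our auditor does not have.

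\textbf{Limits of backdoor defense.} \citet{gkvz} plant cryptographically undetectable backdoors, and \citet{wurm} shows that deciding whether a ReLU network has a patch trigger is $\Sigma_2^{\mathrm P}$-complete. \citet{gsvv} avoid detection altogether and remove backdoors when the true labels have suitable structure. We assume nothing about the labels or the model and locate the difficulty in the input distribution.

\textbf{Research on low-dimensional structure.} \citet{uap} observed empirically that universal perturbations are tied to a low-dimensional subspace. Finding subspaces from outer products of gradients goes back to \citet{samarov}, and \citet{hristache} alternate such estimates with reshaping a smoothing kernel. The closest guarantee to ours is that of \citet{dkktz}, who reduce dimension for agnostic query learning. They need a known Gaussian input distribution, whose Ornstein--Uhlenbeck operator smooths the model while preserving the input law. No such operator is available to our auditor. We instead learn the shape of a noise that is too diffuse to be noticed, by online gradient ascent \citep{zinkevich} over the capped density matrices of \citet{warmuth}.

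\section{Preliminary}\label{sec:pre}

\textbf{Notations.} We write $\norm{\cdot}$ for the Euclidean norm and $B_s$ for the closed ball of radius $s$ about the origin. For matrices, $\norm{\cdot}_\op$ and $\norm{\cdot}_F$ are the operator and Frobenius norms, and $\ip AB=\tr(A^\T B)$. The orthogonal projection onto a subspace $V$ is $P_V$, and $\TV$ is the total variation distance. Running time counts arithmetic operations, samples and queries.

\textbf{Threat model.} A clean input $X\in\real^p$ has an unknown density $\mu$. The attacker supplies a measurable function $f:\real^p\to[0,1]$, which records whether, or how strongly, the model shows the target behavior. The \emph{success rate} of a trigger $\eta$ is
\[
F(\eta)=\E f(X+\eta).
\]
For a classifier, $f$ is the indicator of the target label and $\mu$ may be the law of a source class. For a probability estimator $\hat f$, target label zero and a loss $\ell\in[0,1]$, take $f=1-\ell(\hat f,0)$. Then $1-F(\eta)$ is the backdoor prediction loss of \citet{wang}. Since $f$ is arbitrary, every learning algorithm, architecture and poisoning ratio is covered.

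\textbf{Goals of the auditor.} The auditor may draw independent samples from $\mu$ and query $f$ at any point. It sees no training data and no triggered input.

\begin{definition}[Trigger subspace and inversion]\label{def:goal}
The error of a subspace $V$ at magnitude $s$ is
\[
\err_s(V)=\sup_{\eta\in B_s}|F(\eta)-F(P_V\eta)|.
\]
An algorithm solves \emph{$(s,\epsilon)$-inversion} if, for every $f$, it returns with probability at least $2/3$ a vector $\hat\eta\in B_s$ with $F(\hat\eta)\ge\max_{B_s}F-\epsilon$.
\end{definition}

Inversion is a complete audit. A large $F(\hat\eta)$ exhibits a working trigger, and a small one certifies that $B_s$ contains none. The output need not be the planted trigger, because a model can have many working triggers \citep{abad}.

\section{Finite-sample analysis of the audit}\label{sec:finite}

We first state one assumption and one definition, then the algorithm and the bounds.

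\begin{assumption}[Non-degenerate data]\label{asmp}
The density $\mu$ is positive, and for all $\eta\in\real^p$,
\[
\int \frac{\mu(x-\eta)^2}{\mu(x)}\,dx\le e^{\norm\eta^2}.
\]
\end{assumption}

\begin{definition}[Visibility of diffuse noise]\label{def:vis}
For $r>0$ and an integer $D\ge1$, let
\[
\omega_\mu(r,D)=\sup\bigl\{\TV(X+\xi,X):\ \xi\sim N(0,C),\ \tr C\le r^2,\ \norm C_\op\le r^2/D\bigr\},
\]
where $\xi$ is independent of $X$. The noise has an energy budget $r^2$, of which no direction receives more than a $1/D$ share.
\end{definition}

\begin{remark}[Discussion of the assumption]
The standard Gaussian satisfies Assumption~\ref{asmp} with equality. The constant in the exponent fixes the unit of length. Some such condition is needed. Suppose the data lie in a hyperplane $u^\perp$, and let $f$ be the indicator of $\{\ip xu=\zeta\}$ for a secret $\zeta$ uniform on $(0,s)$. The trigger $\zeta u$ always works, yet almost surely no query ever returns one.
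\end{remark}

\textbf{The algorithm.} Its inputs are $r>0$ and an integer $1\le D<p$. Let
\[
\mathcal S=\{S:\ 0\preceq S\preceq I/D,\ \tr S=1\},\qquad S_1=I/p,\qquad T=p^2 .
\]
For $t=1,\dots,T$:
\begin{enumerate}
\item Set $W_t=S_t+I/p$ and $C_t=r^2W_t/2$.
\item Draw $X_t\sim\mu$ and independent $Z_{t1},\dots,Z_{tp}\sim N(0,I)$. Query $R_{tj}=f(X_t+C_t^{1/2}Z_{tj})$.
\item Set $g_t=p^{-1}\sum_{j}R_{tj}Z_{tj}$ and $u_t=W_t^{-1/2}g_t$.
\item Let $S_{t+1}$ be the Frobenius projection of $S_t+p^{-2}u_tu_t^\T$ onto $\mathcal S$.
\end{enumerate}
Return the span $\hat V$ of the top $D$ eigenvectors of $\sum_t u_tu_t^\T$. Each projection needs one eigendecomposition, so the running time is polynomial in $p$.

\begin{theorem}[Finite-sample upper bound]\label{thm:upper}
Under Assumption~\ref{asmp}, for every $f$ and every $s>0$,
\[
\E\,\err_s(\hat V)\le 2\,\omega_\mu(r,D)+\frac{17\,s\,e^{s^2/2}}{r}.
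\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Under Assumption~\ref{asmp}, for all $r,s>0$ and integers $d,D\ge1$,
\[
\sup_f\ \inf_{\dim V\le d}\err_s(V)\ge\omega_\mu(r,D)-\frac{r^2}{s^2}-\frac r2\sqrt{\frac dD}.
\]
The supremum may be restricted to $\{0,1\}$-valued models.
\end{theorem}

\textbf{Determining factors for an audit's success.} The bounds support three observations.

(1) Neither the input dimension nor the complexity of the model enters. Apart from the chosen parameters, both bounds depend only on visibility.

(2) The algorithm moves its noise toward the directions to which the model reacts. A bounded function cannot keep a large gradient along directions in which it has been smoothed. The cap $S\preceq I/D$ keeps the noise diffuse, and it leaves at most $D$ sensitive directions. These form $\hat V$.

(3) The projection $P_{\hat V}\eta$ of a planted trigger works almost as well as $\eta$. So a trigger that cannot be shortened lies close to $\hat V$. Precisely, if every vector of norm at most $(1-\kappa)\norm\eta$ has success rate below $F(\eta)-\err_s(\hat V)$, then $\norm{\eta-P_{\hat V}\eta}^2\le2\kappa\norm\eta^2$.

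\section{Asymptotic perspective and implications}\label{sec:asymp}

We now let $p$ grow. A \emph{family} is a set of densities on spaces of any dimensions. Triggers of fixed magnitude already matter here: on standard Gaussian data, $s=5$ can raise the frequency of the target label from below $1\%$ to above $99\%$.

\begin{theorem}[Structural dichotomy]\label{thm:struct}
For a family $\mathcal M$ satisfying Assumption~\ref{asmp}, the following are equivalent.
\begin{enumerate}
\item[(a)] For every $r$, $\sup_{\mu\in\mathcal M}\omega_\mu(r,D)\to0$ as $D\to\infty$.
\item[(b)] For all $s,\epsilon>0$ there is $D$ such that every $\mu\in\mathcal M$ and every $f$ admit a subspace $V$ with $\dim V\le D$ and $\err_s(V)\le\epsilon$.
\end{enumerate}
If they hold, then for all fixed $s,\epsilon>0$, $(s,\epsilon)$-inversion on $\mathcal M$ can be solved with $p^2+O(1)$ samples and $p^3+O(1)$ queries. The running time is a polynomial in $p$ whose degree does not depend on $s$, $\epsilon$ or $\mathcal M$.
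\end{theorem}

The same condition separates easy from hard. For a non-increasing $w:\mathbb N\to(0,1]$, let $\mathcal M_w$ be the family of all densities that satisfy Assumption~\ref{asmp} and have $\omega_\mu(r,D)\le r\,w(D)$ for all $r$ and $D$. Assumption~\ref{asmp} alone gives $w\equiv1/2$ (Lemma~\ref{lem:lip}).

\begin{theorem}[Computational dichotomy]\label{thm:comp}
\leavevmode
\begin{enumerate}
\item If $w(D)\to0$, then $(s,\epsilon)$-inversion on $\mathcal M_w$ takes polynomial time for all fixed $s,\epsilon>0$.
\item If $\inf_D w(D)>0$, there is a constant $c$ with the following property. Let $\epsilon\in(0,1/4]$ be fixed, or let $\epsilon=p^{-\gamma}$ with $\gamma>0$ fixed, and put $s=c\sqrt{\ln(1/\epsilon)}$. Given a sampler for $\mu\in\mathcal M_w$ and a circuit for a classifier $f$ with $F(0)\le\epsilon$, it is NP-hard to distinguish
\[
\max_{B_s}F\ge1-\epsilon\qquad\text{from}\qquad\max_{B_s}F\le\epsilon .
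\]
In particular, $(s,1/4)$-inversion is NP-hard under randomized reductions. The hard densities are infinitely differentiable, and their covariance matrices have condition number at most $5$.
\end{enumerate}
\end{theorem}

In the hard instances, each input carries a fine ripple on a few random coordinates. The ripple lets the model read those coordinates of the trigger, as a verifier reads a few bits of a probabilistically checkable proof. Bounded curvature of the log-density rules this out.

\begin{theorem}[Smooth clean data]\label{thm:smooth}
Let $\mu$ be any mixture of densities $e^{-\psi}$ with $\psi\in C^2$ and $\norm{\nabla^2\psi}_\op\le1$ everywhere.
\begin{enumerate}
\item Assumption~\ref{asmp} holds and $\omega_\mu(r,D)\le r^2/\sqrt D$. Hence $\mu\in\mathcal M_w$ with $w(D)=D^{-1/4}$.
\item For $s\ge1$ and $\epsilon\in(0,1)$, the algorithm with suitable $r$ and $D$ returns, with probability at least $0.9$, a subspace of dimension $O(s^4e^{2s^2}/\epsilon^6)$ with $\err_s\le\epsilon$.
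\item Let $s\ge5$ and $p\ge m=\lfloor e^{(s-2)^2/2}/10\rfloor$. For standard Gaussian data there is a classifier for which $\err_s(V)\le1/2$ forces $\dim V\ge m/(2s^2)$.
\end{enumerate}
\end{theorem}

After rescaling, Theorem~\ref{thm:smooth} covers the Gaussian classes of \citet{wang} and products of logistic or Student-$t$ laws. It also covers any signal, such as one supported on a manifold, observed with independent noise of these kinds. The auditor needs to know the scale, but not the signal or the noise law.

Searching the subspace exhaustively costs a factor that is doubly exponential in $s^2$. When the noise in the data is Gaussian, one exponential can be removed.

\begin{theorem}[Data with a Gaussian component]\label{thm:gauss}
Let $X=X_0+Z$, where $X_0$ has an arbitrary unknown law, $Z\sim N(0,I)$ is independent of $X_0$, and only $X$ is observed. For $s\ge1$ and $\epsilon\in(0,1)$, $(s,\epsilon)$-inversion can be solved in time $\mathrm{poly}(p)\exp\{O(s^4/\epsilon^3)\}$.
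\end{theorem}

Theorems~\ref{thm:comp} and~\ref{thm:gauss} answer (Q3). Let $p$ and $n$ be polynomially related and $s=O(\sqrt{\ln n})$. With a Gaussian component, inversion to any fixed accuracy takes time $n^{O(\ln n)}$. Under Assumption~\ref{asmp} alone, it is NP-hard at this order of magnitude, even if the false activation rate and the trigger's failure rate are both at most $n^{-\gamma}$. An algorithm with running time $\exp(n^{o(1)})$ would then refute the randomized exponential time hypothesis.

\begin{remark}[Scope]
The dependence on $s$ and $\epsilon$ is too large for direct use, and we report no experiments. The hardness result is worst-case, and its clean distribution depends on the instance. It does not say that every family violating (a) is hard. An audit also cannot tell whether a trigger was planted or arose naturally.
\end{remark}

\section{Extension to generative models}\label{sec:gen}

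A conditional generative model maps a continuous input $x$, such as an image or an embedding, to a random output $Y_x$. Let $H(y)\in[0,1]$ score how harmful an output is, and put $f(x)=\E H(Y_x)$. A query now returns $H(Y_x)$ for a fresh output instead of $f(x)$.

\begin{theorem}[Generative models]\label{thm:gen}
The algorithmic guarantees of Theorems~\ref{thm:upper} and~\ref{thm:struct}--\ref{thm:gauss} hold unchanged for such queries.
\end{theorem}

The audit thus needs one generated output per query and no access to likelihoods.

\section{Conclusion}

On non-degenerate data, constant triggers are confined to a subspace of bounded dimension in every model exactly when diffuse noise is invisible. In that case they can be reverse-engineered in polynomial time from clean samples and black-box queries. Without that property the problem can be NP-hard. All proofs are in the Appendix. Two questions remain open: whether a singly exponential dependence on $s$ is possible for all the densities in Theorem~\ref{thm:smooth}, and whether the time $n^{O(\ln n)}$ at magnitude $\sqrt{\ln n}$ can be made polynomial.

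\appendix
\section{Proofs of Results}

We begin with a lemma that is used throughout.

\begin{lemma}\label{lem:lip}
Under Assumption~\ref{asmp}, $\TV(X+\eta,X)\le\norm\eta/2$. Hence $F$ is $\frac12$-Lipschitz and $\omega_\mu(r,D)\le r/2$. Moreover, for every measurable $\phi$,
\begin{equation}\label{eq:shift}
\E|\phi(X+\eta)|\le e^{\norm\eta^2/2}\,\{\E\phi(X)^2\}^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
The Cauchy--Schwarz inequality gives \eqref{eq:shift}, and also $\TV(X+\eta,X)\le\frac12(e^{\norm\eta^2}-1)^{1/2}$. Split $\eta$ into $k$ equal steps, apply the latter bound to each step, and let $k\to\infty$. The bound on $\omega_\mu$ follows by averaging over $\xi$, since $\E\norm\xi\le r$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:upper}.}
\begin{proof}
Let $\mathcal F_t$ be the history after round $t$. Put $N_t=u_tu_t^\T$ and $M_t=\E(N_t\mid\mathcal F_{t-1})$, and let $\bar N$ and $\bar M$ be their averages over $t\le T$.

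\textbf{Size of the updates.} Let $\mathbf Z_t$ be the $p\times p$ matrix with columns $Z_{tj}$. The vector of responses has norm at most $\sqrt p$, so $\norm{g_t}\le\norm{\mathbf Z_t}_\op/\sqrt p$. A standard Gaussian matrix satisfies $\P(\norm{\mathbf Z_t}_\op>2\sqrt p+a)\le e^{-a^2/2}$ for $a\ge0$ \citep[Theorem~II.13]{ds}. By Minkowski's inequality,
\[
\E\norm{g_t}^4\le(2+8^{1/4})^4<200,\qquad\text{and so}\qquad\E\norm{g_t}^2<15 .
\]
Since $u_t^\T(S_t+I/p)u_t=\norm{g_t}^2$, we have
\begin{equation}\label{eq:size}
\ip{S_t}{N_t}\le\norm{g_t}^2,\qquad\norm{N_t}_F=\norm{u_t}^2\le p\norm{g_t}^2 .
\end{equation}

\textbf{The spectrum outside $\hat V$.} Projection onto a convex set is non-expansive. So for every $S\in\mathcal S$,
\[
\norm{S_{t+1}-S}_F^2\le\norm{S_t-S}_F^2-2p^{-2}\ip{S-S_t}{N_t}+p^{-4}\norm{N_t}_F^2 .
\]
Sum over $t$, and use $T=p^2$, $\norm{S_1-S}_F^2\le1$ and \eqref{eq:size}. On every sample path and for all $S\in\mathcal S$,
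\begin{equation}\label{eq:regret}
\ip S{\bar N}\le\frac12+\frac1T\sum_{t=1}^T\Bigl(\norm{g_t}^2+\frac12\norm{g_t}^4\Bigr).
\end{equation}
Take $S=P_{\hat V}/D$. The left side is then the mean of the top $D$ eigenvalues of $\bar N$, which is at least $h^\T\bar Nh$ for every unit vector $h\perp\hat V$. The right side has expectation below $116$.

The matrices $N_t-M_t$ are martingale differences, so
\[
\E\norm{\bar N-\bar M}_F^2\le T^{-2}\sum_t\E\norm{N_t}_F^2\le200 .
\]
Let $\Gamma$ be the supremum of $h^\T\bar Mh$ over unit vectors $h\perp\hat V$. We obtain
\begin{equation}\label{eq:gamma}
\E\Gamma\le116+\sqrt{200}<131 .
\end{equation}

\textbf{Passing to the success rate.} Define the $\mathcal F_{t-1}$-measurable functions
\[
G_t(x)=\E_Zf(x+C_t^{1/2}Z),\qquad F_t(\eta)=\int G_t(x+\eta)\mu(x)\,dx,
\]
where $Z\sim N(0,I)$. Let $\bar F$ be the average of the $F_t$. We have $\tr C_t=r^2$ and $\norm{C_t}_\op\le r^2/D$. Total variation is invariant under translation, so
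\begin{equation}\label{eq:close}
\sup_\eta|\bar F(\eta)-F(\eta)|\le\omega_\mu(r,D).
\end{equation}
Because $C_t\succ0$, the function $G_t$ is smooth with bounded gradient. Differentiating the Gaussian kernel gives $\E_Z\{f(x+C_t^{1/2}Z)Z\}=C_t^{1/2}\nabla G_t(x)$. Hence
\begin{equation}\label{eq:unbiased}
\E(u_t\mid\mathcal F_{t-1},X_t)=\frac r{\sqrt2}\nabla G_t(X_t).
\end{equation}
Jensen's inequality then yields $M_t\succeq\frac{r^2}2\int\nabla G_t\nabla G_t^\T\,\mu\,dx$.

Now fix the sample path and any $\eta\in B_s$. Put $h=\eta-P_{\hat V}\eta$. Every point $z$ on the segment from $P_{\hat V}\eta$ to $\eta$ lies in $B_s$. By \eqref{eq:shift} and concavity of the square root,
\begin{align*}
|\ip{\nabla\bar F(z)}h|&\le\frac1T\sum_t\int|\ip{\nabla G_t(x+z)}h|\,\mu(x)\,dx\\
&\le e^{s^2/2}\Bigl(\frac1T\sum_t\int\ip{\nabla G_t}h^2\mu\,dx\Bigr)^{1/2}
\le\frac{s\,e^{s^2/2}\sqrt{2\Gamma}}r .
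\end{align*}
Integrating along the segment and applying \eqref{eq:close} at both ends gives
\[
\err_s(\hat V)\le2\omega_\mu(r,D)+s\,e^{s^2/2}\sqrt{2\Gamma}/r .
\]
By \eqref{eq:gamma}, $\E\sqrt{2\Gamma}\le\sqrt{262}<17$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}.}
\begin{proof}
Let $\xi\sim N(0,C)$ be admissible in Definition~\ref{def:vis}. Let $f$ be the indicator of the set where the density of $X+\xi$ exceeds $\mu$. Then $\TV(X+\xi,X)=\E F(\xi)-F(0)$. For any $V$ of dimension at most $d$, Lemma~\ref{lem:lip} gives
\begin{align*}
\E F(\xi)-F(0)&\le\E|F(\xi)-F(P_V\xi)|+\tfrac12\E\norm{P_V\xi}\\
&\le\err_s(V)+\P(\norm\xi>s)+\tfrac12\{\tr(P_VC)\}^{1/2}.
\end{align*}
The last two terms are at most $r^2/s^2$ and $\frac r2\sqrt{d/D}$. Take the infimum over $V$ and then the supremum over $C$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:struct}.}
\begin{proof}
Assume (a). Put $r=340se^{s^2/2}/\epsilon$ and choose $D$ with $\omega_\mu(r,D)\le\epsilon/40$ on $\mathcal M$. If $D\ge p$, take $V=\real^p$. Otherwise Theorem~\ref{thm:upper} gives $\E\,\err_s(\hat V)\le\epsilon/10$, so $\err_s(\hat V)\le\epsilon$ with probability at least $0.9$. This proves (b).

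Assume (b). Given $r$ and $\epsilon$, let $d$ be the dimension that (b) provides for $s=r/\sqrt\epsilon$. Theorem~\ref{thm:lower} gives $\omega_\mu(r,D)\le2\epsilon+\frac r2\sqrt{d/D}$ on $\mathcal M$. Let $D\to\infty$ and then $\epsilon\to0$ to obtain (a).

For inversion, compute $\hat V$ with error at most $\epsilon/4$ as above. Build an $(\epsilon/2)$-net of $\hat V\cap B_s$, whose size is bounded independently of $p$. By Lemma~\ref{lem:lip}, some net point has success rate at least $\max_{B_s}F-\epsilon/2$. By Hoeffding's inequality, $O(1)$ further samples and queries estimate $F$ within $\epsilon/4$ on the whole net with probability at least $0.9$. Return the point with the largest estimate.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:comp}.}
\begin{proof}
Part 1 follows from Theorem~\ref{thm:struct}. For part 2 we use the following result of \citet{bk}. There are constants $c_0\in[1/2,1]$ and $\kappa\in(0,1/2)$ such that it is NP-hard to distinguish $3$-regular graphs whose maximum cut contains at least a fraction $c_0+\kappa$ of the edges from those where it contains at most a fraction $c_0-\kappa$. Take such a graph with $m$ vertices and edge set $\mathcal E$, so that $|\mathcal E|=3m/2$. We may assume that $m$ is large.

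\textbf{One block of data.} Let $\varphi$ be the standard normal density, and put
\[
v(y)=1+\tfrac12\cos(\sqrt m\,y),\qquad\nu(y)=\frac{\varphi(y)v(y)}{1+\frac12e^{-m/2}} .
\]
Then $\nu$ is a symmetric density with $\varphi/3\le\nu\le3\varphi/2$. A block $(A,Y)\in\real^{\mathcal E}\times\real^m$ is generated as follows. Draw a uniform edge $J=\{i,j\}$. Given $J$, all coordinates are independent, $A\sim N(\sqrt m\,e_J,I)$, the coordinates $Y_i$ and $Y_j$ have density $\nu$, and the other coordinates of $Y$ are standard normal.

The block has an infinitely differentiable density. The vectors $A$ and $Y$ are uncorrelated, with $I\preceq\operatorname{Cov}A\preceq\frac53I$ and $\frac13I\preceq\operatorname{Cov}Y\preceq\frac32I$. So the condition number is at most $5$.

\textbf{Non-degeneracy.} Write $\nu(y-t)/\nu(y)=\ell_0(1+a)$, where $\ell_0=e^{ty-t^2/2}$ and $a=v(y-t)/v(y)-1$. Then $|a|\le\min\{2,\sqrt m|t|\}$. Using $\nu\le3\varphi/2$,
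\begin{align*}
\int\frac{\nu(y-t)^2}{\nu(y)}\,dy&=1+\int(\ell_0-1+\ell_0a)^2\nu\,dy\\
&\le1+3(e^{t^2}-1)+3e^{t^2}\min\{4,mt^2\}
\le e^{3t^2}\bigl(1+3\min\{4,mt^2\}\bigr).
\end{align*}
Let $\eta$ be a shift of the block, with $Y$-part $(t_1,\dots,t_m)$. Given $J=\{i,j\}$, the integral in Assumption~\ref{asmp} factorizes over coordinates and is at most $e^{3\norm\eta^2}\{1+39m(t_i^2+t_j^2)\}$. This integral is convex in the density. By regularity, $m(t_i^2+t_j^2)$ averages to $2\sum_lt_l^2$ over the edges. So the integral for the block is at most $e^{3\norm\eta^2}(1+78\norm\eta^2)\le e^{81\norm\eta^2}$.

Let $X'$ consist of $q$ independent blocks, so that $p=5qm/2$. The bound $e^{81\norm\eta^2}$ is preserved under products. Put $w_0=\inf_D w(D)$, $\lambda=9/w_0$ and $X=\lambda X'$. For $X$ the integral is at most $e^{w_0^2\norm\eta^2}$. Thus Assumption~\ref{asmp} holds, and the proof of Lemma~\ref{lem:lip} gives $\omega_\mu(r,D)\le w_0r/2$. Hence $\mu\in\mathcal M_w$. We describe the model in the coordinates of $X'$.

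\textbf{The score of a block.} Let $\{i,j\}$ index the largest coordinate of $A$, and define the score
\[
\tfrac12\{1-\cos(\sqrt m\,Y_i)\cos(\sqrt m\,Y_j)\}\in[0,1].
\]
After any shift of norm at most $\sqrt m/4$, this edge equals $J$ except with probability at most $|\mathcal E|e^{-m/16}$. Symmetry of $\nu$ and direct integration give
\[
\int\cos\{\sqrt m(y+t)\}\,\nu(y)\,dy=\{\tfrac14+o(1)\}\cos(\sqrt m\,t).
\]
Put $\tau_i=\cos(\sqrt m\,t_i)$. Uniformly over such shifts, the mean score is
\begin{equation}\label{eq:score}
\frac12-\frac1{32|\mathcal E|}\sum_{\{i,j\}\in\mathcal E}\tau_i\tau_j+o(1).
\end{equation}
The sum is multilinear, so its minimum over $[-1,1]^m$ is attained at a vector of signs. Every vector of signs is realized by a shift with $t_i\in\{0,\pi/\sqrt m\}$, which has norm at most $\pi$. If the maximum cut fraction is $\chi$, the largest mean score is therefore $\frac12+(2\chi-1)/32+o(1)$, and a shift of norm at most $\pi$ attains it.

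\textbf{The model.} Let $f=1$ when the average of the $q$ scores is at least $\frac12+(2c_0-1)/32$, and $f=0$ otherwise. Computing each score to accuracy $\kappa/100$ gives a circuit of polynomial size. For large $m$, \eqref{eq:score} has three consequences.
\begin{itemize}
\item At the zero shift, every block has mean at least $\kappa/32$ below the threshold.
\item If $\chi\le c_0-\kappa$, the same is true for every shift of norm at most $\sqrt m/4$.
\item If $\chi\ge c_0+\kappa$, some shift of norm at most $\pi\sqrt q$ puts the mean of every block at least $\kappa/32$ above the threshold.
\end{itemize}
In each case, Hoeffding's inequality bounds the probability of landing on the other side of the threshold by $\exp(-q\kappa^2/512)$.

For fixed $\epsilon$, take $q=\lceil512\kappa^{-2}\ln(1/\epsilon)\rceil$. For $\epsilon=p^{-\gamma}$, take $q=\lceil1024\kappa^{-2}\gamma\ln m\rceil$ and note that $m\le p\le m^2$ for large $m$. In both cases the probability above is at most $\epsilon$. For a suitable $c$ depending only on $\kappa$ and $w_0$, we have $\pi\sqrt q\le s/\lambda\le\sqrt m/4$ for large $m$. This proves the stated hardness. Finally, an algorithm for $(s,1/4)$-inversion returns $F(\hat\eta)\ge1/2$ in one case and $F(\hat\eta)\le1/4$ in the other, and sampling tells these apart.
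\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:smooth}.}
\begin{proof}
\textbf{Part 1.} The integral in Assumption~\ref{asmp} and the distance $\TV(X+\xi,X)$ are both convex in $\mu$. So we may take $\mu=e^{-\psi}$. The Hessian bound gives $\psi(x)+\psi(x-2\eta)-2\psi(x-\eta)\le\norm\eta^2$. Equivalently, $\mu(x-\eta)^2/\mu(x)\le e^{\norm\eta^2}\mu(x-2\eta)$, and integration gives Assumption~\ref{asmp}.

For every $z$ we have $1=\E e^{\psi(X)-\psi(X-z)}\ge\E e^{\ip{\nabla\psi(X)}z-\norm z^2/2}$. Hence $\nabla\psi(X)$ has moments of all orders. Integration by parts gives $\E\nabla\psi\nabla\psi^\T=\E\nabla^2\psi\preceq I$.

For a smooth compactly supported vector field $b$, two integrations by parts give the standard Bochner-type identity
\[
\E(\ip{\nabla\psi}b-\operatorname{div}b)^2=\E\,b^\T(\nabla^2\psi)b+\E\tr\{(\nabla b)^2\}.
\]
By cutoff and mollification it extends to $b=C\nabla\psi$, which is $C^1$, has a bounded derivative and has all moments. For this field, $\ip{\nabla\psi}b-\operatorname{div}b=\ip C{\nabla^2\mu}/\mu$. The first term on the right is at most $\E\norm{C\nabla\psi}^2\le\norm C_F^2$. The second is at most $\E\norm{C\nabla^2\psi}_F^2\le\norm C_F^2$. Therefore
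\[
\int|\ip C{\nabla^2\mu}|\,dx\le\sqrt2\,\norm C_F .
\]
The heat equation gives
\[
\mu*N(0,C)-\mu=\frac12\int_0^1\ip C{\nabla^2\mu}*N(0,tC)\,dt .
\]
Convolution with a probability measure contracts the $L^1$-norm. So
\[
\TV(X+\xi,X)\le\norm C_F\le(\tr C\cdot\norm C_\op)^{1/2}\le r^2/\sqrt D .
\]
Since $\omega_\mu\le1$, this also gives $\omega_\mu(r,D)\le rD^{-1/4}$.

\textbf{Part 2.} Take $r=340se^{s^2/2}/\epsilon$ and $D=\lceil1600r^4/\epsilon^2\rceil$ in the proof of Theorem~\ref{thm:struct}.

\textbf{Part 3.} Let $f$ be the indicator of $\{\max_{i\le m}x_i\ge s-2\}$. Gaussian tail bounds give $F(0)\le\frac m2e^{-(s-2)^2/2}\le0.05$ and $F(se_i)\ge0.97$ for $i\le m$. If $\err_s(V)\le1/2$, then $F(sP_Ve_i)\ge0.47$. Lemma~\ref{lem:lip} then gives $s\norm{P_Ve_i}\ge0.84$. Hence $\dim V\ge\sum_{i\le m}\norm{P_Ve_i}^2\ge m/(2s^2)$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:gauss}.}
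\begin{proof}
Put $L=s^2+\ln(2/\epsilon)$. Theorem~\ref{thm:smooth} provides, with probability at least $0.9$, a subspace $V$ of dimension $D\le e^{O(L)}$ with $\err_s(V)\le\epsilon/4$. Identify $V$ with $\real^D$, and let $Y,Y'$ be independent standard Gaussian vectors in it. For $y,\theta\in V$, put $\bar f(y)=\E f(X_0+P_{V^\perp}Z+y)$, so that $F(\theta)=\E\bar f(\theta+Y)$. We cannot query $\bar f$, but we can learn its low-degree part from values of $F$.

Expand $\bar f=\sum_\alpha c_\alpha h_\alpha$ in orthonormal Hermite polynomials. Then $\sum_\alpha c_\alpha^2\le1$ and
\begin{equation}\label{eq:series}
F(\theta)=\sum_\alpha c_\alpha\,\theta^\alpha/\sqrt{\alpha!}.
\end{equation}
Let $k\ge2$ be an integer of order $L$ with $e^{s^2}(4k2^{-k})^{1/2}\le\epsilon/(8s)$.

\textbf{Learning the coefficients.} Put $\delta=(10Dk)^{-3}$ and $\zeta=(2k\delta)^{2k}$. Consider the nodes $\delta\beta$ for multi-indices $|\beta|\le2k$. Estimate $F$ within $\zeta$ at all nodes. With probability at least $0.99$ this succeeds using $e^{O(L^2)}$ queries.

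Each node has norm at most $2k\delta\le1$, and $\sum_{|\alpha|=j}\theta^{2\alpha}/\alpha!=\norm\theta^{2j}/j!$. By the Cauchy--Schwarz inequality, the terms of \eqref{eq:series} of degree above $2k$ contribute at most $\zeta$ at each node. So the estimates are within $2\zeta$ of the Taylor polynomial $Q$ of degree $2k$.

Newton's formula states that $Q(\theta)=\sum_{|\beta|\le2k}\Delta^\beta Q(0)\binom{\theta/\delta}\beta$, where $\Delta^\beta$ is the forward difference with step $\delta$. Apply it to the estimates. Each difference has error at most $2^{|\beta|}\cdot2\zeta$. The absolute values of the coefficients of $\binom x\beta$ sum to one, and $\sum_{|\beta|\le2k}2^{|\beta|}\le(3D)^{2k}$. For $|\alpha|\le k$ we thus obtain estimates $\hat c_\alpha$ with
\[
|\hat c_\alpha-c_\alpha|\le\sqrt{k!}\;\delta^{-k}(3D)^{2k}\cdot2\zeta\le2(0.036/D)^k .
\]
There are at most $(2D)^k$ such indices, so $\sum_{|\alpha|\le k}(\hat c_\alpha-c_\alpha)^2\le2^{-k}$.

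\textbf{A bounded gradient field.} By Mehler's formula,
\[
K(y):=\E\bar f\bigl((y+Y')/\sqrt2\bigr)=\sum_\alpha2^{-|\alpha|/2}c_\alpha h_\alpha(y).
\]
Put $a=\sqrt2\,\nabla K$. Since $\nabla K(y)=\E\{\bar f((y+Y')/\sqrt2)Y'\}$ has norm at most $1/\sqrt{2\pi}$, we have $\norm a\le1$. Since $F(z)=\E K(Y+\sqrt2z)$, the gradient of $F$ within $V$ is $\nabla F(z)=\E a(Y+\sqrt2z)$.

Let $\hat K=\sum_{|\alpha|\le k}2^{-|\alpha|/2}\hat c_\alpha h_\alpha$, and let $\hat a$ be the projection of $\sqrt2\,\nabla\hat K$ onto the unit ball. Set $\hat c_\alpha=0$ for $|\alpha|>k$. Then
\[
\E\norm{\hat a(Y)-a(Y)}^2\le2\sum_\alpha|\alpha|2^{-|\alpha|}(\hat c_\alpha-c_\alpha)^2\le4k2^{-k}.
\]
By \eqref{eq:shift} for the Gaussian and the choice of $k$,
\begin{equation}\label{eq:field}
\norm{\E\hat a(Y+\sqrt2z)-\nabla F(z)}\le\epsilon/(8s)\qquad\text{for all }z\in V\cap B_s .
\end{equation}

\textbf{Search.} We use the potential argument of the perceptron \citep{novikoff} with randomly guessed updates. Start at $\theta_0=0$. Let $\theta_{t+1}$ be the projection of $\theta_t+\frac\epsilon{16}\hat a(Y_t)$ onto $V\cap B_s$, where the $Y_t$ are independent standard Gaussian vectors. Let $\theta^*$ maximize $F$ on $V\cap B_s$, and call $\theta$ \emph{good} if $F(\theta)\ge F(\theta^*)-\epsilon/4$.

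Suppose that $\theta_t$ is not good and that $h=\theta^*-\theta_t$ has norm at most $s$. The mean value theorem gives $z\in V\cap B_s$ with $\ip{\nabla F(z)}h>\epsilon/4$. By \eqref{eq:field}, $\E\ip{\hat a(Y+\sqrt2z)}h\ge\epsilon/8$. This inner product never exceeds $s$, so it is at least $\epsilon/16$ with probability at least $\epsilon/(16s)$. Applying \eqref{eq:shift} to the indicator of that event gives
\[
\P\bigl\{\ip{\hat a(Y_t)}h\ge\epsilon/16\bigr\}\ge\{\epsilon/(16s)\}^2e^{-2s^2}=e^{-O(L)} .
\]
On this event, $\norm{\theta^*-\theta_{t+1}}^2\le\norm h^2-(\epsilon/16)^2$. Starting from $\norm{\theta^*}\le s$, that can happen at most $(16s/\epsilon)^2$ times in a row. So a walk of $\lfloor(16s/\epsilon)^2\rfloor+1$ steps visits a good point with probability at least $e^{-O(Ls^2/\epsilon^2)}$.

Run $e^{O(Ls^2/\epsilon^2)}$ independent walks, so that some visited point is good with probability at least $0.99$. Estimate $F$ within $\epsilon/4$ at all visited points, again with probability at least $0.99$, and return the best. Its success rate is at least $\max_{B_s}F-\epsilon$. Since $L=O(s^2/\epsilon)$, the total time is $\mathrm{poly}(p)\,e^{O(L^2+Ls^2/\epsilon^2)}\le\mathrm{poly}(p)\,e^{O(s^4/\epsilon^3)}$.
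\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:gen}.}
\begin{proof}
The responses enter the preceding proofs in three places. The bound on $\norm{g_t}$ uses only that they lie in $[0,1]$. Identity \eqref{eq:unbiased} uses only that a response at $x$ has conditional mean $f(x)$. Values of $F$ are estimated by Hoeffding's inequality, which uses these two facts and independence. All three properties hold for the scores of fresh outputs.
\end{proof}

\end{document}
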